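\documentclass[prl,onecolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cav}{{\setminus i}}

\begin{document}

\title{An elementary proof of the dynamics of online compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the online compressed sensing algorithm of Rossi, Kabashima and Inoue follows the differential equation they proposed. A single Gaussian integration by parts shows that the local fields, once their signal part is removed, obey the linear heat equation. The argument allows non-Gaussian measurement vectors and covers noiseless and 1-bit outputs. Under Gaussian measurement noise we also prove, without the replica formula, that one pass through the data asymptotically attains the optimal offline error.
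\end{abstract}
\maketitle

Measurements often arrive faster than they can be stored, so it matters how much accuracy is lost when each one is read only once. Compressed sensing (CS), the recovery of a sparse signal from random projections \cite{Donoho,CandesTao}, is a setting in which this loss can be computed exactly.

Rossi, Kabashima and Inoue \cite{RKI} introduced a one-pass Bayesian algorithm for CS, continuing a line of work on online learning in neural networks \cite{KC,Opper}. Their main result is that its error in high dimension is governed by one ordinary differential equation. From this they concluded that the algorithm asymptotically matches offline recovery under Gaussian noise, and falls behind it without noise. They supported the equation by a scaling argument and by simulations.

We know of no earlier complete proof, but two rigorous methods come close. Manoel, Krzakala, Tramel and Zdeborov\'a \cite{MKTZ} analyze a mini-batch version through the state evolution theorem for approximate message passing \cite{BM}. Their theorem requires Gaussian matrices and batches whose size is proportional to the dimension. Wang, Mattingly and Lu \cite{WML} treat other online algorithms by proving that a measure-valued process converges to the unique solution of a nonlinear partial differential equation.

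This letter gives a proof that needs neither apparatus. We drive three scalar variables by the algorithm's own order parameters. Relative to these variables the dynamics is linear, and two test functions solve it. The tools are the central limit theorem and the Berry--Esseen, Burkholder and Gronwall inequalities. The splitting of empirical averages into drift and martingale is as in \cite{WML}, and stopping at a first exit time is standard \cite{Wormald}. Gheissari and Jagannath \cite{GJ} handle non-Gaussian data in stochastic gradient descent by showing that no coordinate becomes large, and we use the same idea.

\paragraph{Problem setup.}
The signal $\bm x\in\mathbb R^N$ has independent components with law $\phi=(1-\rho)\delta_0+\rho f$, where $0<\rho<1$ and $f$ is a density. For $t=1,2,\dots$ we observe a vector $\bm\Phi^t$ and an output $y^t\sim P(\cdot\,|\,\bm\Phi^t\cdot\bm x)$. The entries $\Phi_i^t$ are i.i.d., independent of $\bm x$, with mean $0$ and variance $1/N$.

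Throughout, $X\sim\phi$, $Q_0=\E X^2$, and $z$ is an independent standard normal variable, with density $\gamma$. Brackets denote averages over components, as in $\av{x^2}=N^{-1}\sum_ix_i^2$. Define
\begin{equation}
P_\chi(y|\Delta)=\E\,P(y|\Delta+\sqrt\chi\,z),\qquad
g(y,\Delta,\chi)=\partial_\Delta\ln P_\chi(y|\Delta),\qquad g'=\partial_\Delta g .
\end{equation}
Reference \cite{RKI} leaves regularity conditions unstated. We use the following.
\begin{itemize}
\item[(A1)] $\E e^{2\kappa X^2}<\infty$ for some $\kappa>0$.
\item[(A2)] Each moment of $\sqrt N\Phi_i^t$ is bounded in $N$.
\item[(A3)] $P_\chi(y|\Delta)$ is a positive density or mass function, smooth in $\Delta$ and $\chi>0$. For every $p<\infty$, the norms in $L^p(P(\cdot|u))$ of $g$ and of each of its $(\Delta,\chi)$-derivatives are polynomially bounded in $(u,\Delta)$. The averages of $g,g',g^2$ over $P(\cdot|u)$ have polynomially bounded $u$-derivatives outside a fixed finite set $U$. These bounds are locally uniform in $\chi>0$.
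\end{itemize}
Every example in \cite{RKI} satisfies (A1) and (A3), as checked below. Condition (A1) says exactly that the algorithm is defined in a neighborhood of its starting point. Some condition like (A2) is also needed. Entries equal to $\pm1$ with probability $1/(2N)$ each, and to $0$ otherwise, leave a fraction $e^{-\alpha}$ of the signal unmeasured after $\alpha N$ steps, which rules out (\ref{standard}).

\paragraph{Bayesian online algorithm.}
The posterior of $x_i$ is approximated by the law $e^{-a_ix^2/2+h_ix}\phi(dx)/Z(a_i,h_i)$, with mean $m_i=m(a_i,h_i)$ and variance $v_i=v(a_i,h_i)$. Initially $a_i=h_i=0$. A new pair $(\bm\Phi,y)$ produces the increments \cite{RKI}
\begin{equation}
\delta a_i=-\Phi_i^2g',\qquad \delta h_i=\Phi_ig-\Phi_i^2m_ig', \label{alg}
\end{equation}
where $g$ and $g'$ are evaluated at $\Delta=\bm\Phi\cdot\bm m$ and $\chi=\sum_i\Phi_i^2v_i$. An update takes $O(N)$ operations.

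Integrating Markov's inequality shows that for $W\ge0$,
\begin{equation}
\E e^W\le e^D\quad\Longrightarrow\quad\|W\|_p\le D+C_p. \label{tail}
\end{equation}
Let $a\ge-2\kappa$. Since $Z\ge1-\rho$, (A1) bounds the mean of $e^{\kappa x^2/2}$ under the approximate posterior by $Ce^{h^2/(2\kappa)}$. By (\ref{tail}), its $p$th absolute moment is at most $C_p(1+|h|)^p$. Hence
\begin{equation}
m(a,h)^2+v(a,h)\le C(1+h^2), \label{growth}
\end{equation}
and the derivatives of $m$ and $v$, being polynomials in these moments, are polynomially bounded.

\paragraph{Macroscopic analysis.}
Let $\cE(s)=\E\,[X-m(s,sX+\sqrt s\,z)]^2$ be the least mean square error for estimating $X$ from $\sqrt sX+z$. For $0<V\le Q_0$, let $J(V)=\E\,g(y,\Delta,V)^2$, where $\Delta\sim\cN(0,Q_0-V)$ and $y\sim P_V(\cdot|\Delta)$. Equation (6) of \cite{RKI} reads
\begin{equation}
\frac{d\hat q}{d\alpha}=J\big(\cE(\hat q)\big),\qquad \hat q(0)=0. \label{ode}
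\end{equation}

\medskip\noindent\textbf{Theorem.} \emph{Assume (A1)--(A3). Then (\ref{ode}) has a unique solution on $[0,\infty)$. Fix $T<\infty$. With probability tending to one as $N\to\infty$, the algorithm is well defined for $t\le TN$. For every continuous $F$ with $|F(x,a,h)|\le C(1+x^2+h^2)$,
\begin{equation}
\max_{t\le TN}\Big|\av{F(x,a^t,h^t)}-\E F\big(X,\hat q,\hat qX+\sqrt{\hat q}\,z\big)\Big|\to0,
\qquad \hat q=\hat q(t/N), \label{main}
\end{equation}
in probability. In particular, $\av{(m^t-x)^2}\to\mse(\alpha):=\cE(\hat q(\alpha))$ for $t=\lfloor\alpha N\rfloor$.}
\medskip

At finite $N$ a run can break down, through $\chi=0$ or $Z=\infty$, so the expected error requires a convention. Report the estimate $\bm 0$ if this happens or if $\av{m^2}>2Q_0$. By the theorem these exceptions have vanishing probability. The loss is now at most $2\av{x^2}+4Q_0$, so its expectation also tends to $\mse(\alpha)$.

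To prepare the proof we define two maps. The order parameters of a state are
\[
\omega=(k,w,V),\qquad k=\av{xm}/\av{x^2},\quad w=\av{(m-kx)^2},\quad V=\av v .
\]
For $S\in[-2\kappa,\infty)\times[0,\infty)\times\mathbb R$, let $R(S)$ be the same triple computed under the law $(x,a,h)=(X,\,S_1,\,S_3X+\sqrt{S_2}\,z)$. For $w\ge0$ and $V>0$, let
\begin{equation}
\Gamma(\omega)=\big(-\E g',\ \ \E g^2,\ \ \E[ug]/Q_0-k\,\E g'\big), \label{Gamma}
\end{equation}
where $u\sim\cN(0,Q_0)$, $y\sim P(\cdot|u)$, $\Delta=ku+\sqrt w\,z$ and $\chi=V$. Both maps are Lipschitz on compact sets. This follows from the derivative bounds above, with the square roots handled by $\partial_b\E F(\xi+\sqrt b\,z)=\frac12\E F''(\xi+\sqrt b\,z)$. The system $dS/d\alpha=\Gamma(R(S))$ is Eq.~(5) of \cite{RKI} for $S=(\hat Q,\hat q,\hat m)$, with its third line integrated by parts in $u$.

At $S=(s,s,s)$, $m$ is a true posterior mean, so $V=\cE(s)$ and $\E[Xm]=\E m^2=Q_0-V$. In (\ref{Gamma}), $u-\Delta$ is then independent of $\Delta$ and has variance $V$, so $y\sim P_V(\cdot|\Delta)$. Differentiating the Gaussian kernel gives
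\[
Vg=\E[u-\Delta\,|\,y,\Delta],\qquad \E[g\,|\,\Delta]=\E[g'+g^2\,|\,\Delta]=0 .
\]
Thus $-\E g'=J(V)\le1/V$ and $\E[ug]=VJ(V)$. Since $k=1-V/Q_0$, all three components of $\Gamma$ equal $J(\cE(s))$. The unique solution of the system started at $0$ is therefore $S_*=(\hat q,\hat q,\hat q)$, with $\hat q$ solving (\ref{ode}). It is global because $1/\cE(s)\le C(1+s)$, by the scalar estimate (\ref{dim}) below.

\medskip\noindent\textbf{Proof of the theorem.}
Take the components of $\bm x$ from one i.i.d.\ sequence and condition on it. Almost surely its empirical law converges to $\phi$ with all moments, and $\max_i|x_i|=O(\ln N)$. Along the run, define
\begin{equation}
S^0=0,\qquad S^{t+1}=S^t+\Gamma(\omega^t)/N,\qquad r_i^t=h_i^t-S_3^tx_i . \label{clock}
\end{equation}
We will show that $a_i\approx S_1$ and that the $r_i$ look like Gaussian noise of variance $S_2$. Then (\ref{clock}) is an Euler scheme for $S_*$.

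Put $\omega_*^t=R(S_*(t/N))$ and $\epsilon=\frac12\min_{\alpha\le T}\cE(\hat q(\alpha))>0$. Let $\tau$ be the first time at which one of
\begin{equation}
\min_ia_i^t\ge-\kappa,\qquad \max_i|h_i^t|\le N^{1/3},\qquad
\av{(r^t)^2}\le\hat q(T)+1,\qquad |\omega^t-\omega_*^t|\le\epsilon \label{good}
\end{equation}
fails, or $\lfloor TN\rfloor$ if that is earlier. For $t<\tau$, the quantities $\av{m^2}$ and $\Gamma(\omega^t)$ are bounded, $V\in[\epsilon,Q_0+\epsilon]$, and $m_i^2+v_i\le CN^{2/3}$ by (\ref{growth}). Hence $S^t$ is bounded for $t\le\tau$.

In statements about one update, expectations are conditional on the past, and all bounds are uniform over $i$ and over states with $t<\tau$. A random variable is $O(b)$ if its $L^p$ norm is at most $C_pb$ for every $p<\infty$. We write $o_P$ and $O_P$ for bounds in probability. We use Burkholder's inequality \cite{Burkholder} in the form
\begin{equation}
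\Big\|\max_n\Big|\sum_{j\le n}\xi_j\Big|\Big\|_p\le C_p\Big(\sum_j\|\xi_j\|_p^2\Big)^{1/2}
\qquad(p\ge2) \label{burk}
\end{equation}
for martingale differences $\xi_j$. Applied to sums over $i$, it shows that $u=\bm\Phi\cdot\bm x$ and $\Delta$ are $O(1)$, and that $\chi-V=O(N^{-1/6})$.

In particular, $\chi$ leaves $[\epsilon/2,Q_0+2\epsilon]$ with probability at most $CN^{-2}$ per update. We may therefore project $\chi$ onto this interval whenever it is an argument of $g$ or $g'$. With probability $1-o(1)$ this changes nothing up to time $\tau$. Now $g$ and $g'$ are $O(1)$, by (A3).

\medskip\noindent\emph{Step 1: one measurement.}
Let $\bm c$ be determined by the past, with $\av{c^2}\le C$ and $\max_i|c_i|\le CN^{1/3}$. Writing $\Gamma=\Gamma(\omega^t)$, we claim that
\begin{equation}
-\E g'=\Gamma_1+o(1),\qquad \E g^2=\Gamma_2+o(1),\qquad
\E[(\bm c\cdot\bm\Phi)g]=\Gamma_3\av{cx}-\Gamma_1\av{cm}+o(1). \label{stein}
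\end{equation}
By compactness it suffices to consider sequences of states along which $V$ and the normalized inner products of $\bm c,\bm x,\bm m$ converge. By the Lindeberg central limit theorem, $(\bm c\cdot\bm\Phi,u,\Delta)$ converges in law to a centered Gaussian vector $(W,u,\Delta)$ with these covariances. After averaging over $y$, the integrands in (\ref{stein}) are continuous off the null event $u\in U$. They are also $O(1)$, so their expectations converge. This gives the first two claims.

For the third, write $W=\av{cx}u/Q_0+W'$, with brackets denoting their limits. Then $W'$ is independent of $(u,y)$ and has covariance $\av{cm}-k\av{cx}$ with $\Delta$. Gaussian integration by parts at fixed $(u,y)$ gives $\E[W'g]=(\av{cm}-k\av{cx})\,\E g'$, which is the claim.

\medskip\noindent\emph{Step 2: the heat equation.}
Let $F(x,r)$ be $r^2$ or $e^{\mathrm i(\theta x+\lambda r)}$, and put $c_i=\partial_rF(x_i,r_i)$. The real and imaginary parts of $\bm c$ are admissible in Step 1. We have
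\[
\delta r_i=\Phi_ig-\Phi_i^2m_ig'-\Gamma_3x_i/N=\Phi_ig+O(N^{-2/3}).
\]
Expand $F$ to second order in $\delta r_i$ and sum over $i$. The Taylor remainders total $O(N^{-1/2})$, and replacing $(\delta r_i)^2$ by $\Phi_i^2g^2$ costs $O(N^{-1/6})$. By (\ref{burk}), replacing $\Phi_i^2$ by $1/N$ in the resulting sums also costs $O(N^{-1/6})$. Therefore
\begin{equation}
N\,\delta\av F=\Big[(\bm c\cdot\bm\Phi)g-\av{cm}g'-\Gamma_3\av{cx}\Big]
+\tfrac12\av{\partial_r^2F}\,g^2+O(N^{-1/6}). \label{key}
\end{equation}
By (\ref{stein}), the square bracket has mean $o(1)$. This cancellation, the online counterpart of the Onsager correction, removes the nonlinear function $m(a,h)$ from the dynamics.

The right side of (\ref{key}) is $O(1)$, so by (\ref{burk}) the martingale part of $\av F$ is $O_P(N^{-1/2})$ up to time $\tau$. Thus, uniformly in $t\le\tau$,
\[
\av F_t=\av F_0+\tfrac12\sum_{j<t}\av{\partial_r^2F}_j\,(S_2^{j+1}-S_2^j)+o_P(1).
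\]
For our two test functions, $\partial_r^2F$ equals $2$ and $-\lambda^2F$, respectively. The increments of $S_2$ are $O(1/N)$. Using Gronwall's inequality in the second case, we obtain
\begin{equation}
\av{r^2}_t=S_2^t+o_P(1),\qquad
\av{e^{\mathrm i(\theta x+\lambda r)}}_t=e^{-\lambda^2S_2^t/2}\,\E e^{\mathrm i\theta X}+o_P(1). \label{gauss}
\end{equation}

\medskip\noindent\emph{Step 3: single components.}
We show that
\begin{equation}
\max_{i,\,t\le\tau}|h_i^t|=O_P(N^{3/10}),\qquad \max_{i,\,t\le\tau}|a_i^t-S_1^t|=o_P(1). \label{single}
\end{equation}
Let $G_0(u,\Delta,\chi)$ and $G_1(u,\Delta,\chi)$ be the averages of $g$ and $g'$ over $P(\cdot|u)$. Then $G_1=\partial_\Delta G_0$, and
\[
\E\,\delta h_i=\E[\Phi_i(G_0-\Phi_im_iG_1)],\qquad \E\,\delta a_i=-\E[\Phi_i^2G_1].
\]
A subscript $\cav$ indicates that the $i$th term of a sum is omitted. Since $\Phi_im_i=O(N^{-1/6})$ and $\Phi_i^2v_i=O(N^{-1/3})$, Taylor's formula gives
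\[
G_0-\Phi_im_iG_1=G_0(u,\Delta_\cav,\chi_\cav)+O(N^{-1/3}),\qquad
G_1=G_1(u,\Delta_\cav,\chi_\cav)+O(N^{-1/6}).
\]

Next replace $u$ by $u_\cav$ on the right. The change is $O(N^{-1/2}\ln N)$, except on the event $B$ that the segment from $u_\cav$ to $u$ meets $U$. This event requires $|\Phi_ix_i|>N^{-9/20}$ or $\mathrm{dist}(u,U)\le N^{-9/20}$. By the Berry--Esseen theorem, the distribution function of $u$ is within $C\sum_j\E|\Phi_jx_j|^3\le CN^{-1/2}$ of that of $\cN(0,\av{x^2})$. Together with Markov's inequality, this gives $\Pr(B)\le CN^{-9/20}$. H\"older's inequality, in the form $\|1_BY\|_2\le\Pr(B)^{4/9}\|Y\|_{18}$, now bounds the total change in $L^2$ by $CN^{-1/5}$.

The triple $(u_\cav,\Delta_\cav,\chi_\cav)$ is independent of $\Phi_i$. By Cauchy--Schwarz and (\ref{stein}),
\[
\E\,\delta h_i=O(N^{-7/10}),\qquad N\,\E\,\delta a_i=-\E g'+O(N^{-1/6})=\Gamma_1+o(1).
\]
By (\ref{burk}), the running maxima of the martingale parts of $h_i$ and $a_i$ have $L^4$ norms at most $C$ and $CN^{-1/2}$. Their maxima over $i$ are therefore $O_P(N^{1/4})$ and $O_P(N^{-1/4})$. Adding the drifts proves (\ref{single}).

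\medskip\noindent\emph{Step 4: closing the equations.}
By (\ref{good}) and (\ref{single}), $S_1^t\ge-\kappa-o_P(1)$ for $t<\tau$. This extends to $t=\tau$, since $S$ starts at $0$ and moves by $O(1/N)$ per step. So with probability $1-o(1)$, $S_1^t$ and all $a_i^t$ exceed $-2\kappa$ for $t\le\tau$. For $F$ as in the theorem, we claim that uniformly in $t\le\tau$,
\begin{equation}
\av{F(x,a^t,h^t)}=\E F\big(X,\,S_1^t,\,S_3^tX+\sqrt{S_2^t}\,z\big)+o_P(1). \label{law}
\end{equation}
Indeed, every sequence of values of $N$ has a subsequence along which the $o_P(1)$ terms in (\ref{gauss}) and (\ref{single}) vanish almost surely, for all rational $\theta,\lambda$. Take any times $t_N\le\tau$ along which $S^{t_N}$ converges, say to $S$. By (\ref{gauss}), the empirical law of $(x,r)$ is tight and converges to that of $(X,\sqrt{S_2}\,z)$, together with its second moments. This implies convergence for continuous functions of quadratic growth. Since also $\max_i|a_i-S_1|\to0$, (\ref{law}) follows.

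By (\ref{growth}) we may take $F=xm$, $m^2$ and $v$. This gives $\omega^t=R(S^t)+o_P(1)$. Since $\Gamma$ and $R$ are Lipschitz, (\ref{clock}) yields
\[
|S^t-S_*(t/N)|\le\frac CN\sum_{j<t}|S^j-S_*(j/N)|+o_P(1).
\]
Gronwall's inequality gives $\max_{t\le\tau}|S^t-S_*(t/N)|=o_P(1)$. Together with (\ref{gauss}) and (\ref{single}), this shows that with probability $1-o(1)$ all four conditions (\ref{good}) still hold at time $\tau$. In that case $\tau=\lfloor TN\rfloor$, and (\ref{law}) becomes (\ref{main}). \hfill$\square$

\paragraph{Examples.}
Reference \cite{RKI} considers standard CS, $y=u+\sigma_nz$, and 1-bit CS, $y=\mathrm{sign}(u+\sigma_nz)$, with $\sigma_n\ge0$. There $f$ is Gaussian, so (A1) holds. We allow any $f$ satisfying (A1). Asymptotic equivalence, meaning that a ratio tends to one, is written $\simeq$.

The prior enters through a fact due to Wu and Verd\'u \cite{WV}:
\begin{equation}
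\cE(s)\simeq\rho/s\qquad(s\to\infty). \label{dim}
\end{equation}
We include a proof because we also need a rate. With $Y=\sqrt sX+z$, the quantity $s\cE(s)$ is the least mean square error for estimating $z$ from $Y$. In particular it is at most $1$. The estimator $Y1_{\{|Y|\le L\}}$ gives
\[
s\cE(s)\le\rho+\E\big[z^2;\,|z|>L\big]+\E\big[(|z|+L)^2;\,0<\sqrt s|X|\le|z|+L\big].
\]
Letting $s\to\infty$ and then $L\to\infty$ proves the upper bound. If $f$ is bounded, the choice $L=s^{1/8}$ gives $s\cE(s)\le\rho+Cs^{-1/8}$.

For the lower bound, reveal whether $X=0$. Given $X\ne0$, the pair $(Y/\sqrt s,z)$ has density $f(\xi-z/\sqrt s)\gamma(z)$. Translation is continuous in $L^1$, so the conditional mean of $z$ given $Y$ tends to $0$ in $L^1$. Being bounded in $L^4$, it also tends to $0$ in $L^2$. The error given $X\neq0$ thus tends to $1$, which proves (\ref{dim}).

\medskip\noindent\emph{Noiseless standard CS.}
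Here $g=(y-\Delta)/\chi$, so (A3) holds and $J(V)=1/V$. Equation (\ref{ode}) integrates to $\alpha=\int_0^{\hat q}\cE(s)\,ds$. Hence $\alpha\simeq\rho\ln\hat q$. For bounded $f$, moreover, $\alpha\le\rho\ln\hat q+C$ once $\hat q\ge1$. Therefore
\begin{equation}
\ln\mse\simeq-\alpha/\rho,\qquad\text{and}\qquad \mse=O(e^{-\alpha/\rho})\ \text{ for bounded }f. \label{standard}
\end{equation}
The error is positive at every finite $\alpha$, whereas offline recovery is exact above a critical ratio smaller than one \cite{Krzakala}.

\medskip\noindent\emph{Noiseless 1-bit CS.}
Let $H(\zeta)=\int_\zeta^\infty\gamma$ and $\mu=\gamma/H$. Then $g=y\chi^{-1/2}\mu(-y\Delta/\sqrt\chi)$. The function $\mu$ grows at most linearly and satisfies $\mu'=\mu(\mu-\zeta)$, so (A3) holds with $U=\{0\}$. With $\zeta\sim\cN(0,Q_0/V-1)$, dominated convergence gives, as $V\to0$,
\[
J(V)=\frac2V\,\E\frac{\gamma(\zeta)^2}{H(\zeta)}\simeq\frac{2K}{\sqrt{Q_0V}},\qquad
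K=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{\gamma^2}{H}=0.3603\ldots
\]
As $J$ is bounded away from zero, $\hat q\to\infty$. By (\ref{ode}) and (\ref{dim}), $d\sqrt{\hat q}/d\alpha\to K/\sqrt{\rho Q_0}$, so
\begin{equation}
\mse\simeq Q_0\Big(\frac{\rho}{K\alpha}\Big)^2 . \label{onebit}
\end{equation}
The offline benchmark used in \cite{RKI} is the equation of state $\hat q=\alpha J(\cE(\hat q))$ of \cite{XKZ}. By the same estimates, its solutions satisfy $\sqrt{\hat q}\simeq2K\alpha/\sqrt{\rho Q_0}$. The online error is thus asymptotically four times the benchmark error.

\medskip\noindent\emph{Gaussian measurement noise.}
Let $y$ be any fixed, possibly random, function of $\tilde u=u+\sigma_nz$, with $\sigma_n>0$. We first check that (A3) holds with $U=\emptyset$, locally uniformly in $\chi\ge0$.

The density $P_\chi(y|\Delta)$ is the integral of the $\cN(\Delta,\chi+\sigma_n^2)$ density against a positive measure depending on $y$. It is therefore positive and smooth. The derivatives of its logarithm are polynomials in the posterior moments of $\tilde u-\Delta$ under this Gaussian prior. Under the same prior, $M(y)=\E[e^{|\tilde u-\Delta|}\,|\,y]$ is bounded in $L^2$, and the relative density of $\cN(u,\sigma_n^2)$ has $L^2$ norm at most $Ce^{C(u-\Delta)^2}$. By Cauchy--Schwarz, $\int M(y)P(dy|u)\le Ce^{C(u-\Delta)^2}$. The moment bounds in (A3) now follow from (\ref{tail}) and Jensen's inequality. The bounds on $u$-derivatives follow from $\partial_u\E[F(y)|u]=\E[zF(y)|u]/\sigma_n$.

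Consequently $J$ extends continuously to $V=0$, where it equals the averaged Fisher information
\[
I=\E\big[\partial_u\ln P(y|u)\big]^2,\qquad u\sim\cN(0,Q_0).
\]
Assume that $J(\cE(0))>0$. This holds for standard and 1-bit CS, where $g\neq0$ almost surely. It cannot be dropped, since otherwise $\hat q\equiv0$ and the algorithm learns nothing. Let $\mmse_N(\alpha)$ be the least expected error per component of any estimator using $\lfloor\alpha N\rfloor$ measurements. We prove that
\begin{equation}
\cE(I\alpha)\le\liminf_{N\to\infty}\mmse_N(\alpha)\le\limsup_{N\to\infty}\mmse_N(\alpha)\le\mse(\alpha),
\qquad \cE(I\alpha)\simeq\mse(\alpha)\simeq\frac{\rho}{I\alpha}. \label{opt}
\end{equation}

Suppose that $J(V)=0$ for some $0\le V<\cE(0)$. Since $\Delta\sim\cN(0,Q_0-V)$ has full support, $P_V(\cdot|\Delta)$ does not depend on $\Delta$. Neither does its Gaussian average $P_{\cE(0)}$, which contradicts $J(\cE(0))>0$. So $J$ is positive and continuous on $[0,\cE(0)]$. It follows that $\hat q\to\infty$ and $d\hat q/d\alpha\to I>0$. With (\ref{dim}), this gives the asymptotics in (\ref{opt}). The upper bound on $\mmse_N$ follows from the theorem.

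For the lower bound we use Le Cam's expansion of the likelihood \cite{vdV}. By symmetry it suffices to estimate $x_1$, and we reveal $x_2,\dots,x_N$. Let $\E_0$ refer to data generated with $x_1=0$, and put $u^t=\sum_{j\ge2}\Phi_j^tx_j$. For every $L>0$,
\begin{equation}
\mmse_N\ge\E_0\min_b\int_{-L}^L(\xi-b)^2\Lambda_N(\xi)\,\phi(d\xi),\qquad
\Lambda_N(\xi)=\prod_{t\le\alpha N}\frac{P(y^t|u^t+\Phi_1^t\xi)}{P(y^t|u^t)} . \label{genie}
\end{equation}
Uniformly in $|\xi|\le L$,
\[
\ln\Lambda_N(\xi)=\xi\sum_t\Phi_1^t\,g(y^t,u^t,0)+\frac{\xi^2}2\sum_t(\Phi_1^t)^2g'(y^t,u^t,0)+O_P(N^{-1/2}),
\]
because the remainder is at most $L^2\sum_t|\Phi_1^t|^3\int_{-L}^L|\partial_\Delta^2g(y^t,u^t+\Phi_1^t\xi,0)|\,d\xi$.

Given the revealed components, the terms of each sum are i.i.d., and $\Phi_1^t$ is independent of $(y^t,u^t)$. As in Step 1, $-\E_0g'=\E_0g^2\to I$. By the central limit theorem and the law of large numbers, $\Lambda_N$ converges in law in $C[-L,L]$ to
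\[
\Lambda(\xi)=\exp\big(\sqrt{I\alpha}\,z\xi-I\alpha\xi^2/2\big).
\]
The minimum in (\ref{genie}) equals $M_2-M_1^2/M_0$, where $M_j=\int_{-L}^L\xi^j\Lambda_N(\xi)\phi(d\xi)$ and $M_0\ge1-\rho$. It is nonnegative and continuous in $\Lambda_N$. Fatou's lemma therefore bounds $\liminf_N\mmse_N$ below by the same expression with $\Lambda$ in place of $\Lambda_N$. Now $\Lambda$ is the likelihood ratio for observing $\sqrt{I\alpha}\,\xi+z$, so this expression increases to $\cE(I\alpha)$ as $L\to\infty$. This proves (\ref{opt}).

\paragraph{Summary and discussion.}
Under (A1)--(A3) we have proved the macroscopic equations of \cite{RKI}, including the reduction $\hat Q=\hat q=\hat m$, and all three laws for the decay of the online error. The proof rests on the cancellation in (\ref{key}), which lets one identify the law of the fields before knowing the order parameters. The comparison with offline recovery under noise is proved in full. The two noiseless offline benchmarks are quoted from earlier work, as they are in \cite{RKI}, and enter none of our results on the online error.

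The constants in (\ref{onebit}) and (\ref{opt}) are half of those printed in \cite{RKI}, which uses $\mse\simeq2\rho/\hat q$. For the error as defined there, (\ref{dim}) shows that the correct relation is $\mse\simeq\rho/\hat q$. As a check, least squares on a known support gives $\rho\sigma_n^2/\alpha$ for standard CS at large $\alpha$. The factor affects the online and offline formulas equally, so the ratios found in \cite{RKI} stand: one under Gaussian noise, and four for noiseless 1-bit CS.

Our statements take $N\to\infty$ before $\alpha\to\infty$. How fast $\alpha$ may grow with $N$ is a question that this argument leaves open.

\end{document}
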